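# How Large Must a Convex Program Be to Learn Sparse Boolean Polynomials?

Claude

*Autonomous unpublished manuscript*

***Abstract*— A polynomial on $\{-1,1\}^n$ with $s$ terms, chosen among $N$ known parities, can be learned from $O(s\log N)$ random samples by $\ell_1$ minimization. The program has $N$ variables, and $N=2^n$ when the degree is unrestricted. We ask whether a smaller linear or semidefinite relaxation of the $\ell_1$ ball can replace it. The relaxation may depend arbitrarily on the sample points, after which a random half of the labels is revealed. We assume that $s$ lies between a large constant and a small power of $N$. For fixed $\kappa\ge1$ and $m\le s^\kappa\log N$ samples, we prove that with high probability every relaxation of size $N^{1/(2\kappa-1)-o(1)}$ fits almost all sign patterns within the norm budget $\sqrt s$. Thus it admits a solution that matches every revealed label and gets every other label wrong. With $O(s\log N)$ samples, size $N^{1-o(1)}$ is therefore necessary, and the original program has the optimal exponent. Conversely, for $N=2^n$ and $\kappa>1$, we give an explicit relaxation of size $N^{\kappa/(2\kappa-1)+o(1)}$ that succeeds with $s^\kappa\log N$ samples. The results use no complexity assumption.**

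## I. Introduction.

Let $\mathcal J$ be a known family of $N$ subsets of $[n]$, and let $\chi_J(x)=\prod_{i\in J}x_i$. A function on $\{-1,1\}^n$ is an *$s$-sparse polynomial* if

$$f(x)=\sum_{J\in\mathcal J}\alpha_J\chi_J(x) \tag{1}$$

with at most $s$ non-zero coefficients. The main example is the family of all $N=2^n$ subsets. Another comes from the Junta problem: a function of $d$ unknown variables is $2^d$-sparse over the sets of size at most $d$.

Negahban and Shah [1] showed that minimizing $\|\alpha\|_1$ subject to fitting the data recovers $f$ from $O(s^2\log N)$ uniform samples. For a fixed $f$, $O(s\log N)$ samples suffice [2]. The remaining cost is computational, since the program has one variable for each parity. This gives size $2^n$ in general and about $n^d$ for juntas, where compressed sensing had been proposed by Lipton as a line of attack (see [1]). Kocaoglu et al. [3] shrink the program by using the labels to discard parities, but they need a condition on $f$ and a number of samples exponential in $s$.

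A convex set with exponentially many vertices often has a short description in auxiliary variables, or a good approximation that has one. Such an approximation can trade samples for computation [4]. In this paper we study how far the program of [1] can be compressed in this way.

### A. Summary of results.

We consider all linear and semidefinite relaxations of the $\ell_1$ ball, restricted to the sample points. A relaxation may be designed with unlimited computation from the points, but without knowing the labels or which of them will be revealed. It succeeds if every solution that fits the revealed labels within the norm budget predicts the remaining labels well. Section II makes this precise.

Let $m=s^\kappa\log N$ with $\kappa$ fixed, $s\to\infty$ and $s=N^{o(1)}$. Our main result is that, for every family $\mathcal J$, a successful relaxation has size

$$R\ge N^{\frac1{2\kappa-1}-o(1)}. \tag{2}$$

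With $O(s\log N)$ samples this is $N^{1-o(1)}$, which matches the size of the original program. With the $O(s^2n)$ samples of [1] and $N=2^n$, it is $2^{(1/3-o(1))n}$. For juntas on $\log_2n$ variables and any polynomial number of samples, it is $n^{\Omega(\log n)}$.

Our second result is that for $N=2^n$ and $\kappa>1$, size $N^{\kappa/(2\kappa-1)+o(1)}$ suffices. Hence the exponent of the program can be lowered if and only if $\kappa>1$. For every $\kappa$, the two results determine the possible saving in the exponent to within a factor of two.

**Earlier work.** Statistical lower bounds for convex relaxations are known for particular hierarchies [5], and for relaxations satisfying norm and Lipschitz conditions [6]. Super-polynomial lower bounds for arbitrary semidefinite formulations of explicit polytopes began with Lee, Raghavendra and Steurer [7]. Exponential or nearly exponential bounds are now known for matchings [8] and for approximating constraint satisfaction problems [9].

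The closest work is [10]. In the form of its equation (D.1), it gives a size bound $\exp(\Omega(j))$ for certifying that two sets of strings, each supporting a $2j$-wise uniform distribution, are at constant relative distance. However, $N$ strings of length $m\ge s\log N$ can support such a distribution only if $j=O(\log N/\log s)$. A direct application to our problem therefore yields at most $N^{O(1/\log s)}=N^{o(1)}$. To reach $N^{1-o(1)}$, we must gain a factor of nearly $s$ per degree, and we must work at degrees where independence has already failed.

**Proof technique.** Following the strategy of [7], we approximate a semidefinite factor by the square of a low-degree matrix polynomial. We test it against a truncated planted distribution, as in pseudo-calibration [11]. Three ingredients give the sharp exponent:

1. After noise of correlation $\rho$, a positive semidefinite function has a square root whose Fourier weight decays by nearly $\rho^2$ per degree. We prove this one coordinate at a time, in the manner of hypercontractive inequalities for matrices [12].
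2. A Bessel inequality for products of samples replaces bounded independence. It rests on the orthogonality of parities, the same property that gives incoherence in [1].
3. A one-variable argument controls the cross terms created by truncation, which would otherwise halve the exponent.

The upper bound adapts Barvinok's estimate of a maximum by a high moment [13]. The way it eliminates a block of variables is related to [14], [15].

## II. Setup and problem statement.

### A. Notations.

Logarithms are natural unless a base is shown. For $y\in\mathbb R^m$ and $S\subset[m]$, let $y^S=\prod_{i\in S}y_i$. We write $\mathbb E_y$ and $\mathbb E_J$ for uniform averages over $\{-1,1\}^m$ and $\mathcal J$. The noise operator $T_\rho$ multiplies the Fourier coefficient of $y^S$ by $\rho^{|S|}$. For $|\rho|\le1$, $T_\rho g(y)$ is the mean of $g$ at independent signs with means $\rho y_i$.

We abbreviate positive semidefinite to psd. The Frobenius and Schatten norms are $\|\cdot\|_F$ and $\|\cdot\|_{S_r}$. For a polynomial $u(t)=\sum_ju_jt^j$ with coefficients in a Euclidean space, let $|u|_1=\sum_j\|u_j\|_2$, and let $[u]_D$ be its part of degree at most $D$.

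### B. Relaxations.

The points $x^1,\dots,x^m$ are independent and uniform in $\{-1,1\}^n$. Let $A$ be the $m\times N$ matrix with columns $a_J=(\chi_J(x^i))_{i\le m}$. The $\ell_1$ program of [1] interacts with the data through the polytope

$$P=\{A\beta:\|\beta\|_1\le1\}=\mathrm{conv}\{\pm a_J:J\in\mathcal J\}.$$

It finds the smallest multiple of $P$ that contains a vector fitting the labels.

A *relaxation of size $R$* is a set $K$, with $P\subset K\subset\mathbb R^m$, that is an affine image of the intersection of the $R\times R$ psd cone with an affine subspace. Linear programs correspond to diagonal matrices, and $P$ itself has size at most $2N$. We place no restriction on the coefficients that describe $K$.

### C. Observation model.

A *target* is an $s$-sparse polynomial $f$ with values in $\{-1,1\}$. By Parseval's identity, $\|\alpha\|_1\le\sqrt s$, so the vector of labels lies in $\sqrt sK$. This budget cannot be lowered in general: when $s$ is a power of four, the inner product function on $\log_2s$ variables attains it.

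We use the transductive model. The learner sees the $m$ points and chooses $K$. Then independent uniform signs $\sigma_i$ are drawn, and $f(x^i)$ is revealed when $\sigma_i=1$. A *solution* is any vector

$$v\in\sqrt sK\quad\text{such that}\quad v_i=f(x^i)\ \text{ whenever }\sigma_i=1. \tag{3}$$

### D. Problem statement.

The analysis in [1] applies to every feasible point whose norm is at most that of the target. In the same spirit, we judge a relaxation by its worst solution:

$$\mathrm{err}(K,f)=\mathbb E_\sigma\max_{v\text{ satisfying (3)}}\frac1m\,\big|\{i:v_if(x^i)\le0\}\big|.$$

The largest possible value is $1/2$, which means that every hidden label can be wrong. We seek the least size of a relaxation with small error. The following standard bound, proved in the Appendix, is the benchmark.

**Proposition 1:** If $K\subset\lambda P$, then $\mathrm{err}(K,f)\le\lambda\sqrt{2s\log(2N)/m}$ for every target $f$.

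In particular, $P$ attains any fixed accuracy with $O(s\log N)$ samples.

## III. Results.

Throughout, $\kappa\ge1$ is fixed and

$$\gamma=\frac1{2\kappa-1}.$$

### A. Lower bound.

**Theorem 1:** Let $0<\delta<\gamma$. There is a constant $s_0=s_0(\kappa,\delta)$ such that the following holds for every $n$ and every family of $N$ parities. Suppose that

$$s_0\le s\le N^{1/s_0}\qquad\text{and}\qquad m\le s^\kappa\log N. \tag{4}$$

Then, with probability at least $1-N^{-\delta/5}$ over the points, every relaxation $K$ of size $R\le N^{\gamma-\delta}$ satisfies

$$\mathbb P_y\big(y\notin\sqrt sK\big)\le N^{-\delta/3} \tag{5}$$

for uniform $y\in\{-1,1\}^m$. Consequently, $\mathrm{err}(K,f)\ge\frac12-N^{-\delta/3}$ for every target $f$.

The last assertion follows at once from (5). The vector $v_i=\sigma_if(x^i)$ is uniform, agrees with $f$ on the revealed points, and equals $-f$ on all the others.

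At the sample size of Proposition 1, the theorem gives the exact exponent.

**Corollary 1:** Fix $0<\delta<1$. Each of the following holds with probability at least $1-N^{-\delta/10}$.

(a) Suppose $m\le Cs\log N$ and $s_1\le s\le N^{1/s_1}$, where $s_1=s_1(C,\delta)$ is large enough. Then every relaxation with error at most $1/4$ on some target has size greater than $N^{1-\delta}$.

(b) Suppose $N$ and $m/\log N$ exceed a constant depending on $\delta$. Then every semidefinite description of $P$ has size greater than $N^{1-\delta}$.

*Proof:* For (a), choose $\kappa>1$ with $\gamma=1-\delta/2$, and apply Theorem 1 with $\delta/2$. Note that $Cs\le s^\kappa$ for large $s$.

For (b), take $C=100$ and $s=\lceil s_1\rceil$, and project $P$ onto its first $\lfloor100s\log N\rfloor$ coordinates. Projection does not increase size. The projected polytope has error at most $1/4$ by Proposition 1, so (a) applies. ■

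For juntas, take $s=2^d$ and let $\mathcal J$ consist of the sets of size at most $d$. Then $N\ge\binom nd\ge(n/d)^d$, and the first condition in (4) holds once $d$ and $n/d$ are large. We obtain the following.

**Corollary 2:** Let $0<\delta<\gamma$, let $d$ and $n/d$ exceed a constant depending on $\kappa$ and $\delta$, and let $m\le2^{\kappa d}\log\binom nd$. With probability at least $1-N^{-\delta/5}$, every relaxation for this family with error at most $1/4$ on some target has size greater than $\binom nd^{\gamma-\delta}$. In particular, for $d=\lfloor\log_2n\rfloor$ and $m=n^{O(1)}$, the size is $n^{\Omega(\log n)}$.

### B. A smaller program.

**Theorem 2:** Let $\mathcal J$ consist of all $N=2^n$ subsets.

(a) For any points and any integers $k\ge1$ and $0\le b\le n$, there is an explicit relaxation $K\subset2^{b/(2k)}P$ of size at most $\sum_{j\le k}\binom mj+2^{n-b}$.

(b) Let $\kappa>1$ and $\delta>0$. Suppose $s_0\le s\le N^{1/s_0}$ for a large enough $s_0(\kappa,\delta)$, and let $m=\lfloor s^\kappa\log N\rfloor$. Then one of these relaxations has size at most $N^{\kappa\gamma+\delta}$ and error at most $\delta$ on every target.

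Theorem 2 saves $1-\kappa\gamma=(\kappa-1)\gamma$ in the exponent. By Theorem 1, no relaxation saves more than $1-\gamma=2(\kappa-1)\gamma$.

## IV. Proof of Theorem 1.

We state each auxiliary result where it is needed and prove it in the Appendix. Here $o(1)$ denotes a quantity that tends to zero as $s_0\to\infty$, uniformly under (4), with $\kappa$ and $\delta$ fixed.

### A. Parameters.

Set

$$\rho=\frac2{\sqrt s},\qquad q=\kappa\log s,\qquad\tau=4eq\rho^2,\qquad k=\Big\lceil\frac{\gamma\log N}{\log s}\Big\rceil.$$

For large $s_0$ we have $q\ge2$ and $\rho^2\le\tau\le1/2$. Also $N^\gamma\le s^k\le sN^\gamma$, and each of $s$, $m$, $k$ and $(\log s)^k$ is $N^{o(1)}$. We claim that

$$\tau^k\le N^{-\gamma+o(1)},\qquad\frac{\tau^j}N\binom mj\le N^{-\gamma+o(1)}\quad(0\le j\le2k+1). \tag{6}$$

The first bound holds because $\tau=O(\log s)/s$. For the second, $\log N\le k\log s/\gamma$ gives $\tau m\le s^{\kappa-1}k\cdot O(\log^2s)$. Since $k^j/j!\le e^k$,

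$$\tau^j\binom mj\le\frac{(\tau m)^j}{j!}\le s^{(\kappa-1)(2k+1)}N^{o(1)}\le N^{2(\kappa-1)\gamma+o(1)}.$$

As $2(\kappa-1)\gamma=1-\gamma$, this proves (6).

### B. Two properties of the sample.

Let $\beta_j$ be the least constant such that, for all real coefficients $c_S$,

$$\mathbb E_J\Big(\sum_{|S|=j}c_Sa_J^S\Big)^2\le\beta_j\sum_{|S|=j}c_S^2. \tag{7}$$

Applied entrywise, (7) also holds for matrix coefficients in the Frobenius norm. Note that $\beta_0=1$, and put $\beta_j=0$ for $j>m$. Define also $\zeta_j=\sum_{|S|=j}(\mathbb E_Ja_J^S)^2$.

**Lemma 1:** For $1\le j\le m$ and every even integer $r\ge2$, the expectations over the points satisfy

$$\mathbb E\zeta_j=\frac1N\binom mj,\qquad\mathbb E\beta_j\le(30r)^j\Big(N\binom mj\Big)^{1/r}\Big(1+\frac1N\binom mj\Big).$$

Take $r=2\lceil\log s\rceil$. For $j\le2k$, (6) and $\tau\ge1/s$ imply $\binom mj\le N^3$. So the first two factors in the bound on $\mathbb E\beta_j$ are $N^{o(1)}$. By Markov's inequality and a union bound, with probability at least $1-N^{-\delta/5}$,

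$$\begin{aligned}\beta_j&\le N^{\delta/4+o(1)}\Big(1+\frac1N\binom mj\Big)&&(0\le j\le2k),\\ \zeta_j&\le N^{\delta/4-1}\binom mj&&(1\le j\le2k+1).\end{aligned} \tag{8}$$

From now on, fix points satisfying (8) and any relaxation $K$ of size $R\le N^{\gamma-\delta}$.

### C. Reduction to a distance.

Let $\Sigma=\mathbb E_Ja_Ja_J^T$. Each column of $\Sigma$ is an average of vectors $\pm a_J$, so it lies in $P$. Moreover $\|\Sigma-\mathbf I\|_F^2=2\zeta_2\le1/4$. Hence every $v\in\mathbb R^m$ equals $\Sigma u$ for some $u$ with $\|u\|_1\le2\sqrt m\|v\|_2$. It follows that $P$ contains the Euclidean ball of radius $1/(2\sqrt m)$.

Define

$$\Delta(y)=\frac1{\sqrt m}\inf_{v\in K}\|\rho y-v\|_2.$$

If $\Delta(y)<1/(2m)$, then $\rho y\in K+P\subset2K$, which says that $y\in\sqrt sK$. By Markov's inequality and $m=N^{o(1)}$, (5) will follow from

$$\mathbb E_y\Delta(y)\le N^{-3\delta/8+o(1)}. \tag{9}$$

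When $\Delta(y)>0$, let $w(y)$ be the vector of length $1/\sqrt m$ that points to $\rho y$ from its projection onto the closure of $K$. Otherwise let $w(y)=0$. In both cases,

$$h(y):=\sup_{v\in K}\langle w(y),v\rangle=\rho\langle w(y),y\rangle-\Delta(y). \tag{10}$$

Since $0\in K$, we have $0\le h\le\rho\le1$. The *slack*

$$M(y,J)=h(y)-\langle w(y),a_J\rangle$$

therefore lies in $[0,2]$. The next statement combines the factorization theorem for lifts [16] with a rescaling of the kind introduced in [17].

**Proposition 2:** There are psd matrices $Q(y)$ and $B_J$, of a common order at most $R$, such that

$$M(y,J)=\mathrm{tr}\,Q(y)B_J,\qquad\mathrm{tr}\,Q(y)\le1,\qquad\mathrm{tr}\,B_J\le2R.$$

We shall compute the polynomial

$$F(t)=\mathbb E_J\,\mathrm{tr}\big[(T_{\rho t}Q)(a_J)\,B_J\big]$$

in two ways. The first shows that $[F]_{2k}(1)$ is close to $-\mathbb E_y\Delta$. The second shows that it is almost non-negative.

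### D. The coefficients of $F$.

Let $h_j$ and $w_j$ be the degree-$j$ parts of $h$ and $w$, and put $g_j(y)=h_j(y)-\langle w_j(y),y\rangle$. The definition of $M$ gives

$$F(t)=\sum_j(\rho t)^j\,\mathbb E_Jg_j(a_J).$$

The function $g_j$ has degree at most $j+1$, and

$$(\mathbb E_yg_j^2)^{1/2}\le(\mathbb E_yh^2)^{1/2}+\sqrt m\,(\mathbb E_y\|w\|_2^2)^{1/2}\le2.$$

Its mean over the cube is $\mathbb E_yh$ for $j=0$, is $-\mathbb E_y\langle w(y),y\rangle$ for $j=1$, and is zero for $j\ge2$.

Expand $g_j$ in the Fourier basis and apply Cauchy–Schwarz. For $j\le2k$, this gives

$$\rho^{2j}\big(\mathbb E_Jg_j(a_J)-\mathbb E_yg_j\big)^2\le4\rho^{2j}\sum_{i=1}^{j+1}\zeta_i\le\frac4{\rho^2}\sum_{i=1}^{j+1}\tau^i\zeta_i\le N^{-3\delta/4+o(1)},$$

where the last step uses (6), (8) and $\delta<\gamma$. Thus $[F]_{2k}$ differs from $\mathbb E_yh-\rho t\,\mathbb E_y\langle w(y),y\rangle$ by at most $N^{-3\delta/8+o(1)}$ in the norm $|\cdot|_1$. By (10),

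$$\big|[F]_{2k}\big|_1\le3,\qquad[F]_{2k}(1)\le-\mathbb E_y\Delta+N^{-3\delta/8+o(1)}. \tag{11}$$

### E. $F$ as a sum of squares.

The following lemma is the main analytic step.

**Lemma 2:** Let $q\ge2$ and $0<\rho\le1$. Let $Q$ map $\{-1,1\}^m$ to psd matrices of order at most $R$ and trace at most one. Then there is a matrix polynomial $H(y)=\sum_SH_Sy^S$ such that $T_\rho Q=H^TH$ on the cube and

$$\sum_{S\subset[m]}(eq\rho^2)^{-|S|}\|H_S\|_F^2\le\big(R\exp(me^{-q})\big)^{1/q}. \tag{12}$$

With our parameters $me^{-q}\le\log N$, so the right side of (12) is at most $N^{2/q}=N^{o(1)}$.

Let $a\in\{-1,1\}^m$ and $|t|\le1$, and let $y$ have independent signs with means $ta_i$. Since $H$ is multilinear,

$$H(y)=\sum_{U\subset[m]}\partial_UH(ta)\prod_{i\in U}(y_i-ta_i),\qquad\partial_UH(ta)=\sum_{S\cap U=\emptyset}t^{|S|}a^SH_{S\cup U}.$$

The products over $U$ are orthogonal and have second moments $(1-t^2)^{|U|}$. Using $T_{\rho t}Q=T_t(H^TH)$, we obtain the polynomial identity

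$$F(t)=\sum_U(1-t^2)^{|U|}\,\mathbb E_J\big\|\partial_UH(ta_J)B_J^{1/2}\big\|_F^2=\sum_{c\ge0}(1-t^2)^c\Big\|\sum_jv_{c,j}t^j\Big\|_2^2. \tag{13}$$

Here the vector $v_{c,j}$ lists the entries of the matrices

$$N^{-1/2}\sum_{|S|=j,\ S\cap U=\emptyset}a_J^S\,H_{S\cup U}B_J^{1/2},\qquad|U|=c,\quad J\in\mathcal J.$$

A set of size $c+j$ can be written as $S\cup U$ in $\binom{c+j}c\le2^{c+j}$ ways. So $B_J\preceq2R\,\mathbf I$, (7) and (12) give

$$2^c\|v_{c,j}\|_2^2\le2R\,\beta_j\,4^{c+j}\sum_{|S|=c+j}\|H_S\|_F^2\le N^{o(1)}R\,\beta_j\,\tau^{c+j}. \tag{14}$$

By (13), $F$ is non-negative on $[-1,1]$, but its truncation need not be. The next lemma bounds the loss. It requires no bound on the terms with $c+j\le k$, for which (14) is weak.

**Lemma 3:** Let $k\ge1$, let $F$ be a finite sum of the form on the right of (13), and define

$$\eta^2=(2k+1)\sum_{j\le2k,\ c+j>k}2^c\|v_{c,j}\|_2^2.$$

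If $\big|[F]_{2k}\big|_1\le3$ and $18^k\eta\le1/2$, then $[F]_{2k}(1)\ge-9\cdot18^k\eta$.

Sum (14) over $c$ as a geometric series, and then use (8) and (6). This yields

$$\begin{aligned}\eta^2&\le N^{o(1)}R\sum_{j\le2k}\beta_j\tau^{\max(j,k)}\\&\le N^{\delta/4+o(1)}R\sum_{j\le2k}\Big(\tau^k+\frac{\tau^j}N\binom mj\Big)\le N^{-3\delta/4+o(1)}.\end{aligned}$$

Since $18^k=N^{o(1)}$, Lemma 3 gives $[F]_{2k}(1)\ge-N^{-3\delta/8+o(1)}$. Together with (11), this proves (9) and hence Theorem 1. ■

## V. Proof of Theorem 2.

Let $\Omega=\{-1,1\}\times2^{[n]}$, and define functions $z_i(\epsilon,J)=\epsilon\chi_J(x^i)$ on $\Omega$. Let $\mathcal U$ be the span of the products $z^S$ with $|S|\le k$, together with all functions of $J\setminus[b]$. Consider the linear functionals $\mathcal E:\mathbb R^\Omega\to\mathbb R$ such that

$$\mathcal E1=1,\qquad\mathcal Eg^2\ge0\quad\text{for all }g\in\mathcal U.$$

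Let $K$ be the set of the resulting vectors $(\mathcal Ez_i)_{i\le m}$.

In a basis $(g_l)$ of $\mathcal U$, the matrices $(\mathcal Eg_lg_{l'})$ form an affine section of the psd cone. They determine $\mathcal Ez_i$ linearly, because $1,z_i\in\mathcal U$. Thus $K$ has size $\dim\mathcal U$, which obeys the stated bound. Point evaluations show that $P\subset K$.

Now fix $w$ with $|\langle w,a_J\rangle|\le1$ for all $J$. For $I\subset[b]$, put $\ell_I=\sum_iw_i\chi_I(x^i)z_i$, so that $\ell_I^k\in\mathcal U$. The function

$$\Psi(\epsilon,J)=\sum_{I\subset[b]}\ell_I(\epsilon,J)^{2k}=\sum_{I\subset[b]}\langle w,a_{I\triangle J}\rangle^{2k}$$

is at most $2^b$ and depends only on $J\setminus[b]$. Hence $2^b-\Psi$ is the square of an element of $\mathcal U$, and

$$\mathcal E\ell_\emptyset^{2k}\le\mathcal E\Psi\le2^b.$$

Let $\mu=\mathcal E\ell_\emptyset$. The polynomial $t^{2k}-\mu^{2k}-2k\mu^{2k-1}(t-\mu)$ is non-negative on $\mathbb R$, so it is a sum of squares of polynomials of degree at most $k$. Substituting $\ell_\emptyset$ and applying $\mathcal E$ gives $\mu^{2k}\le2^b$. Thus $\langle w,v\rangle\le2^{b/(2k)}$ for all $v\in K$, and (a) follows by separation.

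For (b), we may assume $\delta<(\kappa-1)\gamma$. Take $k$ as in Section IV and $b=\lfloor((\kappa-1)\gamma-\delta/2)n\rfloor$. Then

$$\sum_{j\le k}\binom mj\le\Big(\frac{em}k\Big)^k\le N^{\kappa\gamma+o(1)},\qquad2^{n-b}\le2N^{\kappa\gamma+\delta/2},\qquad2^{b/k}\le s^{\kappa-1-\delta/2}.$$

The first two bounds give the size. By the third and Proposition 1, the error is $O(s^{-\delta/4})$, which is at most $\delta$ for large $s_0$. ■

## VI. Discussion.

For $s$ between a large constant and a small power of $N$, the $\ell_1$ program has essentially the smallest size among relaxations that succeed with $O(s\log N)$ samples. A surplus of samples polynomial in $s$ can lower the exponent only by a constant factor. The proof of Theorem 1 uses only that the $\chi_J$ are sign-valued and pairwise orthogonal. It therefore applies to every dictionary with these properties, including the one that yields a sensing matrix of independent signs.

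The lower bound concerns the size of label-independent relaxations of the $\ell_1$ ball, judged by their worst solution. It does not cover special rules for choosing among solutions, or convex sets that contain the targets without containing $\sqrt sP$. Nor does it bound the running time of other methods, such as Gaussian elimination or the junta algorithm of [18]. For $\kappa>1$ and $N=2^n$, the exact exponent remains open. It lies between $1/(2\kappa-1)$ and $\kappa/(2\kappa-1)$.

## Appendix

**Proof of Proposition 1.** Let $\psi(u)=\min(1,\max(0,1-u))$. For a solution $v$, the quantity $\psi(v_if(x^i))$ vanishes when $\sigma_i=1$ and equals one at every mistake. So the number of mistakes is at most $-\sum_i\sigma_i\psi(v_if(x^i))$.

Take the supremum over all $v\in\lambda\sqrt sP$. Since $\psi$ is 1-Lipschitz, the contraction lemma and Massart's lemma [19, Ch. 26] bound its expectation by

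$$\lambda\sqrt s\,\mathbb E_\sigma\max_J|\langle\sigma,a_J\rangle|\le\lambda\sqrt{2sm\log(2N)}.$$

Dividing by $m$ gives the claim. ■

**Proof of Proposition 2.** Write $K$ as the image under an affine map $\pi$ of $\{Y\in\mathcal L:Y\succeq0\}$, where $\mathcal L$ is affine. After restricting to the span of the ranges of the feasible matrices, we may assume that one of them is positive definite.

The supremum (10) is finite. Strong duality therefore gives $Q(y)\succeq0$ such that

$$h(y)-\langle w(y),\pi(Y)\rangle=\mathrm{tr}\,Q(y)Y\qquad\text{for all }Y\in\mathcal L.$$

Let $B_J$ be a feasible preimage of $a_J$. Then $M(y,J)=\mathrm{tr}\,Q(y)B_J$.

If $M=0$, we may take all the factors to be zero. Otherwise, compress them to the span of the ranges of the $Q(y)$, which has some dimension $r\le R$. Let $\bar Q\succ0$ maximize the determinant over the convex hull of the $Q(y)$. First-order optimality gives $\mathrm{tr}\,\bar Q^{-1}Q(y)\le r$ for every $y$. Also $\mathrm{tr}\,\bar QB_J\le2$, as it is an average of slacks. The matrices $r^{-1}\bar Q^{-1/2}Q(y)\bar Q^{-1/2}$ and $r\bar Q^{1/2}B_J\bar Q^{1/2}$ have the required properties. ■

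**Proof of Lemma 1.** For $S\ne\emptyset$, independence of the points and orthogonality of the parities give $\mathbb E\,a_J^Sa_{J'}^S=\mathbf 1\{J=J'\}$. This proves the formula for $\mathbb E\zeta_j$.

For $\beta_j$ we use the matrix Rosenthal inequality [20, Corollary 7.4] in the following weaker form. For independent psd matrices $X_i$ and even $r\ge2$,

$$\Big(\mathbb E\Big\|\sum_iX_i\Big\|_{S_r}^r\Big)^{1/r}\le2\Big\|\sum_i\mathbb EX_i\Big\|_{S_r}+8r\Big(\sum_i\mathbb E\|X_i\|_{S_r}^r\Big)^{1/r}. \tag{15}$$

Let $\phi_S=(a_J^S)_{J\in\mathcal J}$. Then $\beta_j$ is the operator norm of $G=N^{-1}\sum_{|S|=j}\phi_S\phi_S^T$.

Fix a partition of $[m]$ into non-empty parts $I_1,\dots,I_j$, and let $\pi_l=|I_1|\cdots|I_l|$, with $\pi_0=1$. With $D_i=\mathrm{diag}(\chi_J(x^i))_{J\in\mathcal J}$, define

$$G_0=N^{-1}\mathbf 1\mathbf 1^T,\qquad G_l=\sum_{i\in I_l}D_iG_{l-1}D_i.$$

Then $G_j$ is the contribution to $G$ of the sets that meet each part once. The diagonal entries of $G_l$ all equal $\pi_l/N$.

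Given $G_{l-1}$, the summands of $G_l$ are independent and have the same spectrum as $G_{l-1}$. By orthogonality, each has mean $(\pi_{l-1}/N)\mathbf I$. Put $\nu_l=(\mathbb E\|G_l\|_{S_r}^r)^{1/r}$. Applying (15) conditionally, followed by Minkowski's inequality, gives

$$\nu_0=1,\qquad\nu_l\le2N^{1/r}\frac{\pi_l}N+8r|I_l|^{1/r}\nu_{l-1}.$$

By induction, $\nu_l\le(10r)^l(N\pi_l)^{1/r}(1+\pi_l/N)$. Also $\pi_j\le(m/j)^j\le\binom mj$.

Finally, assign each index independently to a uniformly random part, and put $G_j=0$ if some part is empty. A given $j$-set meets each part once with probability $j!/j^j\ge e^{-j}$. So $G$ is $j^j/j!$ times the average of $G_j$ over the partitions. The triangle inequality and $10e\le30$ complete the proof. ■

**Proof of Lemma 2.** Put $p=q/(q-1)\in(1,2]$ and $\theta=\rho\sqrt q$. We first treat one coordinate.

**Lemma 4:** Let $Q_\pm=Q_0\pm Q_1$ be psd matrices. There is a psd matrix $\Gamma$ of twice their order such that

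$$\begin{pmatrix}\mathbf I&\theta y\mathbf I\end{pmatrix}\Gamma\begin{pmatrix}\mathbf I\\\theta y\mathbf I\end{pmatrix}=Q_0+\rho yQ_1\quad(y=\pm1),\qquad\mathrm{tr}\,\Gamma^p\le\frac{\mathrm{tr}\,Q_+^p+\mathrm{tr}\,Q_-^p}2.$$

*Proof:* Write $Q_\pm^{1/2}=C\pm D$, so that $Q_0=C^2+D^2$ and $Q_1=CD+DC$. Set

$$V=\begin{pmatrix}C&q^{-1/2}D\\\sqrt{1-\rho^2}\,D&0\end{pmatrix},\qquad\Gamma=V^TV.$$

The identity holds because $(C+\rho yD)^2+(1-\rho^2)D^2=Q_0+\rho yQ_1$.

Write $VV^T=X+Y$, where $X$ comes from the first block column of $V$ and $Y=\mathrm{diag}(D^2/q,0)$. The non-zero eigenvalues of $X$ are those of $Q_0-\rho^2D^2$, so $\mathrm{tr}\,X^p\le\mathrm{tr}\,Q_0^p$. Convexity of $t\mapsto\mathrm{tr}(X+tY)^p$ gives

$$\mathrm{tr}\,\Gamma^p=\mathrm{tr}(X+Y)^p\le\mathrm{tr}\,X^p+p\,\mathrm{tr}\big[(X+Y)^{p-1}Y\big].$$

The upper left block of $X+Y$ is $C^2+D^2/q\preceq Q_0$. The function $t^{p-1}$ is operator concave and operator monotone [21, Ch. V]. Hence the upper left block of $(X+Y)^{p-1}$ is at most $Q_0^{p-1}$ in the psd order. Since $p/q=p-1$,

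$$\mathrm{tr}\,\Gamma^p\le\mathrm{tr}\,Q_0^p+(p-1)\,\mathrm{tr}\,Q_0^{p-1}D^2. \tag{16}$$

Next, for all $a,b\ge0$,

$$a^p-b^p-pb^{p-1}(a-b)\ge(p-1)\,b^{p-1}\big(\sqrt a-\sqrt b\big)^2. \tag{17}$$

The case $b=0$ is trivial, and otherwise we may scale so that $b=1$. Then (17) follows from $a^p-a\ge(p-1)a\log a$ and $a\log a\ge2(a-\sqrt a)$.

Apply (17) to each eigenvalue $a$ of $Q_\pm$ and each eigenvalue $b$ of $Q_0$. Weight the result by the squared inner product of the corresponding eigenvectors, and sum. This gives

$$\mathrm{tr}\,Q_\pm^p-\mathrm{tr}\,Q_0^p\mp p\,\mathrm{tr}\,Q_0^{p-1}Q_1\ge(p-1)\,\mathrm{tr}\big[Q_0^{p-1}(C-Q_0^{1/2}\pm D)^2\big].$$

Average over the two signs. The linear term cancels, and the squares average to $(C-Q_0^{1/2})^2+D^2\succeq D^2$. Thus the right side of (16) is at most $(\mathrm{tr}\,Q_+^p+\mathrm{tr}\,Q_-^p)/2$. ■

We now claim that there is a psd block matrix $\Gamma=(\Gamma_{S,S'})_{S,S'\subset[m]}$, with blocks of the same order as $Q$, such that

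$$T_\rho Q(y)=\sum_{S,S'}\theta^{|S|+|S'|}y^Sy^{S'}\,\Gamma_{S,S'},\qquad\mathrm{tr}\,\Gamma^p\le\mathbb E_y\mathrm{tr}\,Q(y)^p. \tag{18}$$

We prove this by induction on $m$, for psd-valued functions of any order and trace. The case $m=0$ is trivial. For $m\ge1$, apply Lemma 4 in the last coordinate for each value of $y'=(y_1,\dots,y_{m-1})$. This gives a psd-valued function $Q'(y')$ of twice the order, with $\mathbb E\,\mathrm{tr}\,Q'^p\le\mathbb E\,\mathrm{tr}\,Q^p$. By linearity,

$$T_\rho Q(y)=\begin{pmatrix}\mathbf I&\theta y_m\mathbf I\end{pmatrix}(T_\rho Q')(y')\begin{pmatrix}\mathbf I\\\theta y_m\mathbf I\end{pmatrix}.$$

The induction hypothesis for $Q'$ now gives (18).

Factor $\Gamma_{S,S'}=W_S^TW_{S'}$ and set $H_S=\theta^{|S|}W_S$. Then $T_\rho Q=H^TH$. Under the hypothesis of Lemma 2 we have $\mathrm{tr}\,Q(y)^p\le1$, so $\|\Gamma\|_{S_p}\le1$. Hölder's inequality for Schatten norms yields

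$$\sum_S(e\theta^2)^{-|S|}\|H_S\|_F^2=\sum_Se^{-|S|}\,\mathrm{tr}\,\Gamma_{S,S}\le\big(R(1+e^{-q})^m\big)^{1/q}.$$

This implies (12). ■

**Proof of Lemma 3.** Define

$$u_c(t)=\sum_{j\le k-c}v_{c,j}t^j,\qquad e_c(t)=\sum_{k-c<j\le2k}v_{c,j}t^j,\qquad\Phi(t)=\sum_{c\le k}(1-t^2)^c\|u_c(t)\|_2^2,$$

where $u_c=0$ for $c>k$. The polynomial $\Phi$ has degree at most $2k$, and $\Phi(1)\ge0$. It therefore suffices to bound $E=\big|[F]_{2k}-\Phi\big|_1$.

The vectors $v_{c,j}$ with $j>2k$ do not affect $[F]_{2k}$. We have $|(1-t^2)^c|_1=2^c$, and $\sum_c2^c|e_c|_1^2\le\eta^2$ by Cauchy–Schwarz. Consequently,

$$E\le\sum_c2^c\big(2|u_c|_1|e_c|_1+|e_c|_1^2\big)\le2\eta\Big(\sum_c2^c|u_c|_1^2\Big)^{1/2}+\eta^2. \tag{19}$$

We bound the $u_c$ in terms of $\Phi$ itself. For any vector polynomial $u$ of degree at most $k$, Lagrange interpolation at the nodes $-\frac12+\frac ik$, $0\le i\le k$, gives

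$$|u|_1\le\sum_{i=0}^k\frac{(3/2)^kk^k}{i!\,(k-i)!}\max_{|t|\le1/2}\|u(t)\|_2\le9^k\max_{|t|\le1/2}\|u(t)\|_2.$$

For $|t|\le1/2$, every term of $\Phi(t)$ is non-negative, so $\|u_c(t)\|_2^2\le(4/3)^c|\Phi|_1$. Hence

$$\sum_c2^c|u_c|_1^2\le81^k\sum_{c\le k}(8/3)^c\,|\Phi|_1\le18^{2k}|\Phi|_1.$$

Put $\xi=18^k\eta\le1/2$, and note that $|\Phi|_1\le3+E$. Then (19) gives

$$E\le2\xi\sqrt{3+E}+\xi^2\le\xi(4+E)+\frac\xi2\le\frac{9\xi}2+\frac E2.$$

Thus $E\le9\xi$, and $[F]_{2k}(1)\ge\Phi(1)-E\ge-9\xi$. ■
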